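# Predicting Reliable Policy Iteration Is EXPTIME-Complete, and Undecidable with Conservative Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliable Policy Iteration (RPI) and Conservative RPI (CRPI), due to Eshwar et al. (2026), produce value estimates that increase, stay below the true values, and converge, for any closed function class. We ask whether this guarantee can be supplemented by a test for when the limit is good, or by a rate. For RPI, we show that deciding whether the run ends at an optimal policy is EXPTIME-complete, with hardness under every strictly monotone norm. For CRPI with the Euclidean norm, convergence to the optimum is *undecidable*, so there is *no computable convergence rate*. The latter result needs only deterministic MDPs of bounded size in which three states offer a choice. Both results hold for every rational discount factor in $(0,1)$ and every admissible initial estimate. The function classes are linear, contain the constants and $Q_*$, and approximate the Q-function of every policy to any prescribed accuracy.

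## 1 INTRODUCTION

Policy Iteration (PI) loses its monotonicity under Function Approximation (FA), and may then cycle among poor policies (Bertsekas and Tsitsiklis, 1996). Eshwar et al. (2026) address this by changing the evaluation step. Among the functions that dominate the previous estimate and satisfy the current policy's Bellman inequality, they pick the one farthest from the previous estimate. With greedy updates this gives RPI, and with damped updates it gives CRPI. In both cases the estimates are certified lower bounds that increase to a limit.

This convergence comes from the monotone convergence theorem, which supplies neither the limit nor a speed. Eshwar et al. show by example that the estimates can stagnate. They also prove an $O(1/k)$ rate for CRPI, assuming that every evaluation problem has a greatest feasible point close to the true Q-function. One would like to replace this assumption by an ordinary condition on the quality of the features.

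Two questions follow. (i) Can we recognize the instances on which these algorithms succeed? (ii) When they do succeed, can we bound how long they take? We prove that the obstacles are computational, and that they persist for nearly perfect linear features. Our contributions are as follows.

1. **Lower bound for RPI.** Deciding whether RPI ends at an optimal policy is EXPTIME-complete (Section 3.2). By the time hierarchy theorem, no polynomial-time criterion for its success exists, although the MDP itself can be solved in polynomial time.

2. **Undecidability for CRPI.** With the Euclidean norm and either of its two published step-size rules, CRPI simulates a universal Turing machine on an MDP of bounded size (Section 3.3). It converges to the optimum if the machine halts, and keeps a constant loss otherwise.

3. **Limits on convergence theory.** No computable function of the instance bounds the time CRPI takes to approach its limit. In particular, the greatest-element assumption in the known rate cannot be replaced by uniform approximability, even if the rate is made arbitrarily slower.

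## 2 RELATED WORK

**Bellman inequalities under FA.** Optimizing over a linear class subject to Bellman inequalities is the basis of approximate linear programming (de Farias and Van Roy, 2003). Petrik and Zilberstein (2010) show that minimizing the Bellman residual over such a class is NP-hard. These are one-shot problems. The closest precursor of our constructions is the stagnation example of Eshwar et al. (2026, Appendix G), which has a poorly fitting class and an optimal stagnant policy.

**Complexity of tabular algorithms.** PI is strongly polynomial at a fixed discount (Ye, 2011). Otherwise it can take exponential time (Fearnley, 2010), even on deterministic MDPs (Zhong and Ye, 2026). We take the question of predicting an algorithm's output from Fearnley and Savani (2015), who prove PSPACE-completeness for PI with Dantzig's rule. Balaji et al. (2019) prove EXPTIME-completeness for value iteration run to a horizon given in binary. Those results concern which action a correct algorithm selects. Ours concern whether the algorithm succeeds at all, with a fixed discount and no horizon in the input.

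**Hardness of the underlying problem.** Planning with a linearly realizable $Q_*$ is hard for very large, implicitly given MDPs (Weisz et al., 2021; Kane et al., 2023). Planning under partial observability is undecidable (Madani et al., 2003). Our MDPs are explicit, fully observed, and solvable by inspection.

**Undecidable dynamics.** Piecewise-affine maps can simulate Turing machines (Siegelmann and Sontag, 1995; Blondel et al., 2001), and our Lemma A.1 is a version of this standard simulation. Andrade et al. (2022) prove that continuous-time replicator dynamics are Turing complete. Specker (1949) showed that a computable, bounded, increasing sequence need not have a computable rate of convergence. Corollary 3.5 is an analogue across instances for CRPI's estimates. Our new ingredient is the use of the constraint $f\ge f_k$ as a memory that the evaluation step can preserve and overwrite.

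## 3 PROBLEM FORMULATION, ALGORITHMS, AND MAIN RESULTS

We fix notation in Section 3.1 and state the results for RPI and CRPI in Sections 3.2 and 3.3. Complete proofs are in Appendix A.

### 3.1 Setup and Problem Formulation

Consider a finite MDP with kernel $\mathcal P$, rewards $r\in[0,1]$, and discount $\gamma$. As in Eshwar et al. (2026, Appendix G), the action set may depend on the state. For a policy $\mu$, let $P_\mu$ be the transition matrix on state–action pairs, $T_\mu f=r+\gamma P_\mu f$ the Bellman operator, and $Q_\mu$ its fixed point. Let $Q_*$ be the optimal Q-function. Vector inequalities are coordinate-wise. A norm is *strictly monotone* if $f\ge f'\ge0$ and $f\ne f'$ imply $\|f\|>\|f'\|$.

An *instance* consists of an MDP, a linear class $\mathcal F$ given by a basis, an initial policy $\mu_0$, and a distribution $\nu$ on pairs. All data are rational. An estimate $f_0\in\mathcal F$ is *admissible* if $T_{\mu_0}f_0\ge f_0$; for example, $f_0=0$ always is. Both algorithms iterate

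$$
f_{k+1}\in\arg\max\{\|f-f_k\|:\ f\in\mathcal F,\ T_{\mu_k}f\ge f\ge f_k\},\qquad
\mu_{k+1}=\alpha_k\bar\mu_k+(1-\alpha_k)\mu_k, \tag{1}
$$

where $\bar\mu_k$ is greedy for $f_{k+1}$. RPI takes $\alpha_k=1$ and a deterministic $\bar\mu_k$.

To describe CRPI, let $a_k(f)=(P_{\bar\mu_k}-P_{\mu_k})f$ and $d_k^\top=(1-\gamma)\nu^\top(I-\gamma P_{\mu_k})^{-1}$. Let $\delta_k(s')=\sum_{s,a}d_k(s,a)\mathcal P(s'|s,a)$, and write $\mathrm{sp}$ for the largest entry minus the smallest. Put

$$
\eta_1=(1-\gamma)\,d_k^\top a_k(f_{k+1}),\qquad
\eta_2=(1-\gamma)^2\,\nu^\top a_k(T_{\mu_k}f_{k+1}-f_{k+1}),
$$

$$
\partial=\gamma\,\mathrm{sp}\big(a_k(f_{k+1})\big)\sum_s\delta_k(s)\,\|\bar\mu_k(\cdot|s)-\mu_k(\cdot|s)\|_1 .
$$

Eshwar et al. use two step-size rules.

- **(S1)**, from their Algorithm 2: $\alpha_k=\min\{1,(\eta_1+\eta_2)/\partial\}$ if $\eta_1+\eta_2>0$, and $\alpha_k=\min\{1,\eta_1/\partial\}$ otherwise. If $\partial=0$, we allow any value in $[0,1]$.
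- **(S2)**, from their Theorem 3.12: $\alpha_k=(1-\gamma)^2d_k^\top a_k(f_{k+1})/(2R_{\max})$. Here $R_{\max}=\max r$, which equals $1$ in our instances.

These rules descend from Metelli et al. (2021) and Kakade and Langford (2002), respectively.

We use two facts from Eshwar et al. (2026, Claim A.1 and Theorems 3.1 and 3.9). First, $T_\mu f\ge f$ implies $f\le Q_\mu$. Second, (1) is always solvable and $f_k$ increases to a limit $f_\infty$, with $f_k\le Q_{\mu_k}$. Note also that, under a strictly monotone norm, a greatest feasible point in (1) is the unique maximizer.

We measure loss by $g_k=\nu^\top(Q_*-Q_{\mu_k})$. Throughout, fix rationals $\gamma\in(0,1)$ and $\epsilon\in(0,1]$, and set

$$
H=\frac1{1-\gamma},\qquad \Gamma=\frac{\gamma^2}{4(1-\gamma)} .
$$

**Definition 3.1.** An instance is *$\epsilon$-accurate* if $\mathcal F$ contains $\mathbf 1$ and $Q_*$, and $\min_{f\in\mathcal F}\|f-Q_\mu\|_\infty\le\epsilon$ for every stochastic policy $\mu$.

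### 3.2 Reliable Policy Iteration (RPI)

**Theorem 3.2 (RPI simulates exponential time).** *Given a Turing machine with its input, and $n\ge1$ in unary, one can construct in polynomial time an $\epsilon$-accurate instance with deterministic transitions and at most two actions per state. For every admissible $f_0$, every strictly monotone norm, and every way of breaking ties, RPI behaves as follows.*

1. *If the machine halts within $2^n-1$ steps, then $g_k=0$ and $f_k=Q_*$ for all large $k$.*
2. *Otherwise, $g_k\ge\Gamma$ for all $k$.*

**Corollary 3.3.** *Run RPI from $f_0=0$ with the $\ell_1$ or $\ell_2$ norm, breaking ties lexicographically. Deciding whether $g_k\to0$ is EXPTIME-complete. Hardness holds already for $\epsilon$-accurate instances.*

### 3.3 Conservative RPI (CRPI)

RPI is decidable because it has finitely many policies available. Damping removes this restriction.

**Theorem 3.4 (CRPI simulates unbounded computation).** *There is an absolute constant $S_0$ with the following property. Given a Turing machine with its input, one can compute an $\epsilon$-accurate instance with deterministic transitions, at most $S_0$ states, and a fully supported $\nu$. Three states have two actions and the others have one. For the Euclidean norm, either rule (S1) or (S2), every admissible $f_0$, and every way of breaking ties, CRPI behaves as follows.*

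1. *If the machine halts, then $g_k\to0$ and $f_\infty=Q_*$.*
2. *Otherwise, $g_k\ge\Gamma$ for all $k$.*

**Corollary 3.5.** *Run CRPI from $f_0=0$ with the Euclidean norm and either rule. The following hold even when we restrict to $\epsilon$-accurate instances with at most $S_0$ states.*

1. *It is undecidable whether $g_k\to0$.*
2. *No algorithm computes $\nu^\top f_\infty$ to within $\Gamma/3$.*
3. *No total computable function $\varphi$ of the instance guarantees $\|f_\infty-f_\varphi\|_\infty\le\Gamma/3$. Nor does any such function guarantee $\min_{k\le\varphi}g_k<\Gamma$ on the instances where $g_k\to0$.*

**Remark 3.6 (Comparison with Eshwar et al., 2026).** Their Theorem 3.12 gives $g_k\le\max\{O(1/k),O(\sqrt\epsilon)\}$ under (S2). It assumes $f_0\ge0$, a strictly monotone norm, and a uniform lower bound on occupancies. The instances of Theorem 3.4 meet these conditions with $f_0=0$, since $d_k\ge(1-\gamma)\nu$ and our $\nu$ depends only on $\gamma$. The remaining assumption is that each feasible set has a greatest element within $\epsilon$ of $Q_\mu$. If it is replaced by $\epsilon$-accuracy, the loss can stay at least $\Gamma$ however small $\epsilon$ is. Even the successful runs then obey no computable rate.

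**Discussion.** Three comparisons identify the source of the difficulty.

1. **The features are adequate.** On any $\epsilon$-accurate instance, approximate PI with sup-norm projection has asymptotic loss at most $2\gamma\epsilon/(1-\gamma)^2$ (Bertsekas and Tsitsiklis, 1996; Lagoudakis and Parr, 2003).

2. **The accuracy threshold is sharp.** At zero approximation error, $Q_{\mu_k}$ is the greatest feasible point in (1), so both algorithms coincide with their tabular versions. Our theorems apply at every positive error.

3. **Damping causes the undecidability.** The instances of Theorem 3.4 have eight deterministic policies. By the proof of Corollary 3.3, RPI becomes stationary on them within nine iterations.

## 4 PROOF SKETCHES

Both constructions begin with a small MDP whose Q-functions are represented exactly. We add pairs whose values do not depend on the policy, and perturb their features slightly. The Bellman inequalities at these pairs impose linear constraints of our choice on the other parameters. The constraints do not weaken as the perturbation shrinks, which is why $\epsilon$ is arbitrary. One parameter crossing a threshold makes the greedy policy optimal.

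*Sketch of Proof of Theorem 3.2.* Four registers hold successive layers of a network that simulates the machine. Each register has a counter, and the estimate has coordinates of the form "counter $\pm$ content". Monotonicity therefore freezes a register exactly whenever its counter cannot increase. The greedy policy allows just one counter to increase. The greatest feasible point increments that counter and writes the next layer into its register.

*Sketch of Proof of Theorem 3.4.* We encode the machine in a map $F$ that is convex, piecewise linear, and strongly contracting. Two registers $Y,Y'$ can only decrease, and must satisfy $Y\ge F(Y')$ and $Y'\ge F(Y)$. The Euclidean objective rewards a large change in $\mathbf 1^\top(Y-Y')$. The largest change comes from keeping the newer register and lowering the older one to the image of the newer. Each evaluation thus applies $F$ once.

This alternating motion is compatible with $f\ge f_k$ because it is superimposed on an upward drift. The drift is the probability that the policy update removes from one bad action. Conservative updates do not exhaust this probability while the simulation runs, so the simulation can continue forever.

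## 5 CONCLUSION

The general convergence guarantee for RPI and CRPI cannot be completed by an efficient criterion for RPI's success, or by any decidable criterion or computable rate for CRPI. Stronger guarantees need assumptions beyond $\epsilon$-accuracy, or a restricted or modified evaluation step.

Our results are worst-case and concern the algorithms as defined, in exact arithmetic. The undecidability proof uses the Euclidean norm. Whether CRPI is decidable under a weighted $\ell_1$ norm with lexicographic tie-breaking remains open.

# Appendix

## A PROOFS

### A.1 Machines as Piecewise-Affine Maps

Machines have one binary tape with blank symbol $0$. We assume that they run for at least two steps and that a halted configuration repeats. Write $[x]_+=\max\{x,0\}$. The next lemma uses the stack-encoding idea of Siegelmann and Sontag (1995).

**Lemma A.1.** *From a machine and $n\ge0$ in unary, one can construct in polynomial time rational maps $L_j(w)=[W_jw+b_j]_+$ on $\mathbb R^N$, $j=0,1,2,3$. From the input, one can construct in polynomial time a rational $w^0$ such that $w^k=L_{k\bmod4}(w^{k-1})$ satisfies:*

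1. *$w^k\in[0,1]^N$ for all $k$;*
2. *$w^{4c}_1$ is $1$ if the machine is still running after $c$ steps, and $0$ otherwise;*
3. *the last $n$ coordinates of $w^k$ are the binary digits of $\lfloor k/4\rfloor\bmod2^n$.*

*Proof.* Store the control state as a one-hot vector and the tape as two stacks. Encode a stack $s_1s_2\cdots$ by $x=\sum_i2s_i3^{-i}$. Its top symbol is $s_1=2[(3x-1)/2]_+-[3x-2]_+$. Popping gives $3x-2s_1$, and pushing $s$ gives $(x+2s)/3$.

The map $L_1$ copies the configuration and computes these two bracketed terms for each stack. For each pair of a control state and a scanned symbol, $L_2$ computes the indicator $I$ that the pair applies. This is a conjunction of two bits, so it has the form $[p+q-1]_+$. It also computes the two stack values $y\in[0,1]$ that the corresponding instruction would produce, which are affine in the output of $L_1$. The map $L_3$ copies each $I$ and computes $[y+I-1]_+=Iy$. Finally, $L_0$ obtains the new stacks, the new control state, and the running bit as sums of these quantities.

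The counter bits $c_0,\dots,c_{n-1}$ are copied by $L_1,L_2,L_3$. In addition, $L_3$ computes the carries $A_i=[c_0+\dots+c_i-i]_+$. Then $L_0$ outputs $c_i+A_{i-1}-2A_i$, with $A_{-1}=1$. Pad all layers with zeros to a common width. ∎

Write $X=(X^0,\dots,X^3)\in\mathbb R^{4N}$, with block and layer indices read modulo $4$. Let $X[k]$ be the point with $X^l=w^l$ for $l=k,\dots,k+3$. Replacing every block $X^j$ of $X[k]$ by $L_j(X^{j-1})$ gives $X[k+1]$.

### A.2 Embedding Constraints in an Accurate Class

A *system* in $\mathbb R^D$ consists of:

- a threshold $\sigma\in(0,1/2]$;
- *switches* $s$, each with one or two affine *options* $\ell_{s,o}$;
- *tests* $(h,s)$, where $h$ is affine and $s$ is a switch;
- homogeneous linear equations $q(x)=0$.

A *selection* $\pi$ is a distribution over the options of each switch. It is *greedy at $x$* if it uses only options that are largest at $x$. Let $C_\pi$ be the set of $x$ that satisfy the equations and

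$$
h(x)\le\sum_o\pi(o|s)\,\ell_{s,o}(x)\quad\text{for every test }(h,s).
$$

An ordinary linear inequality is a test on its own one-option switch. The system comes with a selection $\pi_0$ such that $0\in C_{\pi_0}$.

Adding one linear function to all options and tests of a switch changes neither $C_\pi$ nor the greedy selections. We may therefore assume that every $\ell_{s,o}$ and $h$ is nondecreasing in $x$. This adjustment uses only the variables that already occur at that switch. After it, we represent each equation by two *equation tests* $(\pm q,s_\circ)$, where $s_\circ$ is a new switch whose only option is $0$.

Put $\bar c=\gamma(1-\sigma)$ and

$$
\theta(x)=\big(\gamma\bar c,\ \gamma(1-x_1),\dots,\gamma(1-x_D)\big)\in\mathbb R^{D+1}.
$$

Choose $K$ with $K\ge\psi(\mathbf 1)$ for every option or test function $\psi$. If $\psi$ has coefficients $\psi_1,\dots,\psi_D$, define the linear form

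$$
\hat\psi(\theta)=\frac{K-\psi(\mathbf 1)}{\gamma\bar c}\,\theta_0+\frac1\gamma\sum_{i=1}^D\psi_i\theta_i,
\qquad\text{so that}\qquad \hat\psi(\theta(x))=K-\psi(x).
$$

Its coefficients are nonnegative when $\psi$ is nondecreasing. Take any rational $\rho\in(0,1]$ with $\rho\|\hat\psi\|_1\le\epsilon(1-\gamma)$ for all $\psi$.

It is convenient to work with costs $1-r$ and with $v=\mathbf 1-(1-\gamma)f$. This change reverses order, and

$$
T_\mu f\ge f\iff v\ge(1-\gamma)(\mathbf 1-r)+\gamma P_\mu v. \tag{2}
$$

The following table defines the MDP and a linear space of vectors $v$, with free parameters $\beta,\beta_0,\beta_1$ and $\theta\in\mathbb R^{D+1}$. States $u_0,u_1$ have actions *go* and *quit*. Each switch is a state whose actions are its options. All other states have one action, and we identify them with their only pair.

| Pair | Cost | Next state | Entry of $v$ |
|---|---|---|---|
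| $z$ and $(u_1,\text{go})$ | $0$ | $z$ | $\beta$ |
| $z_1$ and $(u_1,\text{quit})$ | $1$ | $z_1$ | $\beta_1$ |
| $z_0$ and $(u_0,\text{quit})$ | $\bar c$ | $z_0$ | $\beta_0$ |
| $e_0$ | $0$ | $u_0$ | $\theta_0$ |
| $e_1:=(u_0,\text{go})$ and $e_2,\dots,e_D$ | $0$ | $u_1$ | $\theta_1,\dots,\theta_D$ |
| option $(s,o)$ | $0$ | $z$ | $\beta+\rho\,\hat\ell_{s,o}(\theta-\beta\mathbf 1)$ |
| test $(h,s)$ | $0$ | $s$ | $\beta+\gamma\rho\,\hat h(\theta-\beta\mathbf 1)$ |

This space contains $\mathbf 1$, so the corresponding functions $f$ form the same linear space, which we take as $\mathcal F$. Let $f[x]$ be the function with $(\beta,\beta_0,\beta_1)=(0,\bar c,1)$ and $\theta=\theta(x)$. The policy $\mu_0$ quits at $u_0$ and $u_1$ and follows $\pi_0$. We always take $\nu(e_0)=1/2$.

**Lemma A.2.** *This instance has the following properties.*

1. *It is $\epsilon$-accurate. The function $Q_\mu$ depends only on the two quitting probabilities, is continuous in them, and equals $Q_*$ when both vanish. If $\mu$ surely quits at $u_0$, then $\nu^\top(Q_*-Q_\mu)\ge\Gamma$.*
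2. *Let $x$ satisfy the equations. Let $\mu$ surely quit at $u_0$, quit at $u_1$ with probability $\lambda$, and follow $\pi$. Then*
$$
\{f\in\mathcal F:T_\mu f\ge f\ge f[x]\}=\{f[x']:x'\in C_\pi,\ x\le x'\le(1-\lambda)\mathbf 1\}.
$$
3. *For every admissible $f_0$ and strictly monotone norm, $f_1=f[0]\ge0$.*
4. *A policy greedy for $f[x]$ goes at $u_1$ and follows a selection greedy at $x$. It quits at $u_0$ if $x_1<\sigma$.*
5. *If $x_1>\sigma$ and $f\in\mathcal F$ satisfies $f[x]\le f\le Q_*$, then every policy greedy for $f$ goes at both $u_0$ and $u_1$.*

*Proof.* (1) Let $\lambda'$ and $\lambda$ be the quitting probabilities at $u_0$ and $u_1$. On the first five rows, $\mathbf 1-(1-\gamma)Q_\mu$ is given exactly by

$$
(\beta,\beta_0,\beta_1)=(0,\bar c,1),\qquad \theta_i=\gamma\lambda\ \ (i\ge1),\qquad \theta_0=\gamma\big(\lambda'\bar c+(1-\lambda')\gamma\lambda\big).
$$

On the last two rows it vanishes. These parameters therefore approximate it to within $\rho\max\|\hat\psi\|_1\le\epsilon(1-\gamma)$. The optimum has $\lambda=\lambda'=0$, so $\theta=0$ and there is no error. If $\lambda'=1$, the pair $e_0$ contributes $\frac12H\gamma\bar c\ge\Gamma$ to the loss.

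(2) The inequalities (2) at $z,z_0,z_1,e_0$ give $\beta\ge0$, $\beta_0\ge\bar c$, $\beta_1\ge1$, and $\theta_0\ge\gamma\bar c$. The condition $f\ge f[x]$ gives the reverse inequalities. Hence $f=f[x']$ with $x'\ge x$.

For such a function, (2) at $e_i$ says $x'_i\le1-\lambda$. At the tests, it says $x'\in C_\pi$. At the options, it says $\ell_{s,o}(x')\le K$, which follows from $x'\le\mathbf 1$. Conversely, $x'\in C_\pi$ and $x'\ge x$ imply $f[x']\ge f[x]$. Indeed, the equation tests have equal entries at $x$ and $x'$, and all other $\psi$ are nondecreasing.

(3) By part 2 with $\lambda=1$, the function $f[0]$ is admissible. Let $v^0$ be its vector, and let $v$ be that of any admissible function. By (2), each parameter of $v$ is at least the corresponding parameter of $v^0$. Outside the equation tests, every entry is a convex combination of parameters, so $v\ge v^0$ there. At an equation test, (2) bounds $v$ below by $\gamma v(s_\circ)\ge\gamma v^0(s_\circ)=\gamma\rho K$, which is the entry of $v^0$. Thus $f[0]$ is the greatest admissible function. In particular, it dominates $f_0$ and $0$.

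(4) Greedy policies minimize $v$. At $u_1$ they compare $0$ with $1$. At $u_0$ they compare $\gamma(1-x_1)$ with $\gamma(1-\sigma)$. At a switch they minimize $\rho(K-\ell_{s,o}(x))$.

(5) The two bounds on $f$ force $(\beta,\beta_0,\beta_1)=(0,\bar c,1)$ and $\theta_1\le\gamma(1-x_1)<\bar c$. ∎

### A.3 Proofs for RPI

Apply Lemma A.1 and set $\tau=2^n-1$ and $\kappa=2^{-n-1}$. Choose $B$ with $B\ge1+\|W_jw+b_j\|_\infty$ for all $j$ and all $w\in[0,1]^N$. Let $\mathrm{cnt}(w)=\sum_i2^ic_i$ be the linear form that reads the counter coordinates. For integers $l$, define

$$
t_l=\mathrm{cnt}(X^l)-\lfloor l/4\rfloor,\qquad p_l=t_l-t_{l+1}.
$$

Then $t_{l+4}=t_l-1$, so $p_l$ has period $4$. At $X[k]$ with $k\le4\tau$, we have $t_k=\dots=t_{k+3}=0$. Hence $p_{k-1}=1$ there, and the other three $p_l$ vanish.

Impose $X\in[0,1]^{4N}$ and $p_j\ge0$. For each $j\in\{0,1,2,3\}$, each coordinate $i$, and each counter coordinate $c$ of $X^j$, also impose

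$$
(W_jX^{j-1}+b_j)_i-B(1-p_j)\le X^j_i, \tag{3}
$$

$$
X^j_i-B(1-p_j)\le\max\{0,\ (W_jX^{j-1}+b_j)_i\}, \tag{4}
$$

$$
c-p_j\le\max\{0,\ 2c-1\}, \tag{5}
$$

$$
p_j-\kappa p_{j+1}\le\max\{0,\ p_{j-1}+p_j-\kappa(p_{j+1}+p_{j+2})\}. \tag{6}
$$

Each constraint in (4)–(6) is a test on its own two-option switch. A selection replaces the maximum by the selected option.

Let $G(X)$ list the numbers $\mathrm{cnt}(X^j)\pm X^j_i/B$ for all $j$, all $i$, and both signs. Its first entry is $\mathrm{cnt}(X^0)-X^0_1/B$. The map $G$ is linear and injective. Moreover, $G(X)\ge G(\tilde X)$ holds exactly when

$$
\|X^j-\tilde X^j\|_\infty\le B\big(\mathrm{cnt}(X^j)-\mathrm{cnt}(\tilde X^j)\big)\quad\text{for all }j. \tag{7}
$$

**Claim A.3.** *Let $k<4\tau$, and fix a selection greedy at $X[k]$. Among the points that satisfy the constraints under this selection and have $G(X)\ge G(X[k])$, the point $X[k+1]$ has the greatest image under $G$. For $k=4\tau$, no point other than $X[k]$ qualifies.*

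*Proof.* **Feasibility.** At $X[k+1]$, we have $p_k=1$ and the other $p_j$ vanish. Only block $k$ has changed, and its counter has increased by one, so (7) holds.

For $j=k$, constraints (3) and (4) hold because $X^{k-1}$ is unchanged, the selection is greedy, and $X^k=L_k(X^{k-1})$. For other $j$, they hold by the choice of $B$. Constraint (5) holds with equality in the unchanged blocks. In block $k$, it holds under either option because $p_k=1$.

In (6), greediness at $X[k]$ selects the second option for $j=k-1,k$, where that option equals $1$. It selects $0$ for $j=k+1,k+2$, where the second option equals $-\kappa$. At $X[k+1]$, these four constraints read $-\kappa\le-\kappa$, $1\le1$, $0\le0$, and $0\le0$.

**Domination.** Let $X$ be any qualifying point. By (7) and $p_j\ge0$, we have $t_k\ge t_{k+1}\ge t_{k+2}\ge t_{k+3}\ge0$.

Consider the counter of block $k+1$. Coordinates that were $0$ are now at most $p_{k+1}$, by (5). Coordinates that were $1$ are still at most $1$. Combining this with (6) for $j=k+1$ gives

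$$
t_{k+1}\le2^np_{k+1}\le2^n\kappa\,p_{k+2}=\tfrac12(t_{k+2}-t_{k+3})\le\tfrac12t_{k+1}.
$$

Thus $t_{k+1}=t_{k+2}=t_{k+3}=0$, and by (7) these three blocks are unchanged. Now $p_k=t_k$ and $p_{k+3}=1-t_k\ge0$. Constraints (3) and (4), with $X^k\ge0$, give $\|X^k-w^{k+4}\|_\infty\le B(1-t_k)$. By (7), this says $G(X[k+1])\ge G(X)$.

For $k=4\tau$, every counter already has its largest possible value, so (7) freezes all blocks. ∎

*Proof of Theorem 3.2.* Use the coordinates $x=\kappa\,(G(X)-G(X[0]))$. They range over a linear subspace, which we impose by equations, and $X$ is an affine function of $x$ on it. This defines a system. Let $\pi_0$ be greedy at $X[0]$. Direct substitution, using $p_3=1$ and $X^3=L_3(X^2)$, shows $0\in C_{\pi_0}$. Take $\sigma=\kappa(\tau+1/(2B))$ and apply Section A.2. The instance is computable in polynomial time.

Let $x^k$ correspond to $X[\min\{k,4\tau\}]$. Then $x^k\le\mathbf 1$, and

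$$
x^k_1=\kappa\Big(c+\frac{1-w_1^{4c}}B\Big),\qquad c=\min\{\lceil k/4\rceil,\tau\}.
$$

So $x_1^k>\sigma$ if $c=\tau$ and the machine has halted within $\tau$ steps. In every other case $x_1^k<\sigma$.

By Lemma A.2(3), $f_1=f[x^0]$. Suppose $f_{k+1}=f[x^k]$. If $x_1^k<\sigma$, then $\mu_{k+1}$ quits at $u_0$, goes at $u_1$, and follows a greedy selection. Lemma A.2(2) and Claim A.3 give $f_{k+2}=f[x^{k+1}]$. If this continues forever, Lemma A.2(1) gives $g_k\ge\Gamma$ for all $k$.

If instead $x_1^k>\sigma$, then $\mu_{k+1}$ is optimal. Hence $Q_*$ is the greatest feasible point, $f_{k+2}=Q_*$, and all later policies are optimal. ∎

*Proof of Corollary 3.3.* Halting within $2^n-1$ steps is EXPTIME-complete, so Theorem 3.2 gives hardness.

For membership, suppose $\mu_j=\mu_k$ with $1\le j<k$. Then $f_{k+1}$ was feasible at step $j$ and dominates $f_{j+1}$. Strict monotonicity forces $f_{k+1}=f_{j+1}$, and hence $f_{k+1}=f_k$. With fixed tie-breaking, the run is now stationary. It therefore lasts at most one iteration more than the number of deterministic policies.

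On the feasible polytope in (1), the $\ell_1$ objective is affine and the squared $\ell_2$ objective is strictly convex. The lexicographic maximizer is thus a vertex, which enumeration finds. Each vertex solves a linear system whose matrix comes from the instance, with $f_k$ appearing only on the right-hand side. By Cramer's rule, a common denominator of the iterates gains polynomially many bits per iteration. Since $0\le f_k\le H\mathbf 1$, the entire run takes exponential time. ∎

### A.4 Proofs for CRPI

Set

$$
R=\frac2\gamma,\qquad \nu_1=\frac1{4(1+R)},\qquad \zeta=\frac{(1-\gamma)^2\nu_1}2 .
$$

**A contracting simulation.** Apply Lemma A.1 with $n=0$ to a fixed universal machine, whose input encodes the given machine and its input. Then $N$ is an absolute constant. Define

$$
\hat y^k=(2X^0_1-1,\ X+\mathbf 1,\ 1)\in\mathbb R^{4N+2},\qquad\text{where }X=X[k+1].
$$

Using the last coordinate in place of constants, we can write $\hat y^{k+1}=\hat F(\hat y^k)$, where every coordinate of $\hat F$ is a maximum of two linear forms. Choose a rational $\kappa\in(0,1/4]$ so that $F=\kappa\hat F$ satisfies

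$$
\|F(y)-F(y')\|_1\le\tfrac14\|y-y'\|_1\quad\text{for all }y,y'. \tag{8}
$$

Let $y^k=\dfrac{\zeta\kappa^k}{4\|\hat y^0\|_1}\,\hat y^k$. Since $F$ is positively homogeneous,

$$
y^{k+1}=F(y^k),\qquad \|y^{k+1}\|_1\le\tfrac14\|y^k\|_1,\qquad\|y^k\|_1\le\zeta\,4^{-k-1}. \tag{9}
$$

If the universal machine halts after exactly $\tau\ge2$ steps, set $k_*=4\tau-5$. Otherwise set $k_*=\infty$. All entries of all $\hat y^k$ are at most $2$, and for $k\le k_*$ they are at least $1$. Consequently,

$$
y^k>0\quad\text{and}\quad y^{k+2}<y^k\qquad\text{for }k\le k_*. \tag{10}
$$

If $k_*$ is finite, then $k_*+1$ is even and $y_1^{k_*+1}<0$.

**The system.** Its variables are $x=(\xi,\xi',t,b^+,b^-)$, with $\xi,\xi'\in\mathbb R^{4N+2}$ and the other three scalar. Define two *registers* and a scalar by

$$
Y=y^0-8\xi,\qquad Y'=y^1-8\xi',\qquad Z=8\,\mathbf 1^\top(\xi-\xi').
$$

Impose

$$
b^\pm=t/2\pm Z,\qquad Y\ge F(Y'),\qquad Y'\ge F(Y). \tag{11}
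$$

The last two conditions are finitely many linear inequalities in $(\xi,\xi')$. By (9) and (10), $x=0$ satisfies (11).

Add one two-option switch $u_2$, with options $-\mathbf 1^\top Y$ and $-\mathbf 1^\top Y'$, and one test on it with $h\equiv-1$. This test holds for every $x\ge0$ and every selection. Its purpose is to keep the steps of (S1) small. Let $\pi_0$ be uniform at $u_2$. Take $\sigma=y_1^0/8$, so that $x_1-\sigma=-Y_1/8$.

Apply Section A.2. Besides mass $1/2$ on $e_0$, let $\nu$ spread mass $\nu_1$ evenly over $e_1,\dots,e_D$ and put mass $R\nu_1$ on the test entering $u_2$. It spreads the remaining $1/4$ evenly over the other pairs. The number of states is an absolute constant, and only $u_0,u_1,u_2$ have two actions.

**The objective.** Take two points satisfying the equations. Let $\Delta t$ and $\Delta Z$ be their differences in $t$ and $Z$, and let $U,V$ be their differences in the two registers. The equation tests contribute nothing to the distance between the corresponding functions. Every other option or test function depends only on $(\xi,\xi')$. The pairs $e_i$ carrying $t,b^+,b^-$ contribute $(\gamma H)^2$ times

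$$
(\Delta t)^2+(\Delta t/2+\Delta Z)^2+(\Delta t/2-\Delta Z)^2 .
$$

Therefore

$$
\frac{\|f[x]-f[\tilde x]\|_2^2}{(\gamma H)^2}=\tfrac32(\Delta t)^2+2(\Delta Z)^2+\mathcal N(U,V)^2. \tag{12}
$$

Here $\mathcal N^2$ is $\frac1{64}\|(U,V)\|_2^2$ plus $\rho^2$ times a positive semidefinite form that does not depend on $\rho$. We choose $\rho$ small enough that the norm $\mathcal N$ satisfies

$$
\mathcal N(U,V)\le\tfrac14\big(\|U\|_1+\|V\|_1\big). \tag{13}
$$

Write $\lambda_k=\mu_k(\text{quit}\mid u_1)$, so $\lambda_0=1$. Since $f[0]\le f_{k+1}\le Q_*$, every $f_{k+1}$ has $(\beta,\beta_0,\beta_1)=(0,\bar c,1)$ and entries in $[0,H]$. Thus $\bar\mu_k$ always goes at $u_1$, and $\lambda_{k+1}=(1-\alpha_k)\lambda_k$.

**Lemma A.4.** *Suppose that $\bar\mu_k$ either agrees with $\mu_k$ at $u_0$ or surely goes there. Then $\alpha_k\ge\zeta\lambda_k$ under both rules.*

*Proof.* Assume $\lambda_k>0$ and put $f=f_{k+1}$. Greediness gives $a_k(f)\ge0$. This vector equals $H\lambda_k$ at $e_1,\dots,e_D$ and $0$ at $z$. Since $d_k\ge(1-\gamma)\nu$, we get $d_k^\top a_k(f)\ge\nu_1\lambda_k$. This proves the claim for (S2).

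For (S1), linearity of $a_k$ gives

$$
\eta_1+\eta_2=(1-\gamma)\big(d_k-(1-\gamma)\nu\big)^\top a_k(f)+(1-\gamma)^2\,\nu^\top a_k(T_{\mu_k}f). \tag{14}
$$

The first term is nonnegative. The vector $a_k(T_{\mu_k}f)$ can be nonzero only at pairs entering $u_0$, $u_1$, or $u_2$. It equals $H\lambda_k$ at $e_1,\dots,e_D$. It vanishes at the test entering $u_2$, because both actions of $u_2$ have the same reward and successor. At $e_0$, it vanishes if the two policies agree at $u_0$. If $\bar\mu_k$ goes there, it is nonnegative because

$$
T_{\mu_k}f(u_0,\text{go})\ge f(u_0,\text{go})\ge f(u_0,\text{quit})=T_{\mu_k}f(u_0,\text{quit}).
$$

Hence $\eta_1+\eta_2\ge(1-\gamma)^2\nu_1H\lambda_k$. Since $0<\partial\le2H$, the claim follows. ∎

Let $x^k$ be the point satisfying the equations for which $t=1-\lambda_k$ and the registers hold $y^k$ and $y^{k+1}$, with the even-indexed vector in $Y$. In particular, $x^0=0$.

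**Lemma A.5.** *For every integer $0\le k\le k_*$, we have $f_{k+1}=f[x^k]$ and $\lambda_k\ge2^{-k}$, and $\mu_k$ surely quits at $u_0$.*

*Proof.* The case $k=0$ is Lemma A.2(3). Assume the statement up to some $k<k_*$. For $j\le k$, both registers of $x^j$ are positive by (10). Hence $x_1^j<\sigma$ and $\bar\mu_j$ quits at $u_0$. It follows that $\mu_{k+1}$ also quits there.

**Step 1: $\alpha_k\le1/2$.** Under (S2), this follows from $a_k(f_{k+1})\le H\mathbf 1$.

Consider (S1). For $j\le k$, the greedy action at $u_2$ is the one for the register holding $y^{j+1}$, by (9). It therefore alternates with $j$. Let $m_j$ be the probability that $\mu_j$ gives to the other action. Then

$$
m_0=\tfrac12,\qquad m_{j+1}=1-(1-\alpha_j)m_j\quad(j<k).
$$

The two entries of $f_{j+1}$ at $u_2$ differ by at most $H\rho\|y^j\|_1\le H\lambda_j$. So $\mathrm{sp}(a_j(f_{j+1}))=H\lambda_j$.

The vector $a_j(f_{j+1})$ is supported on the pairs entering $u_1$ or $u_2$. Under $\mu_j$, these pairs are never visited after time $0$, so $d_j=(1-\gamma)\nu$ on them. The first term of (14) thus vanishes, and

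$$
\eta_1+\eta_2=(1-\gamma)^2\nu_1H\lambda_j,\qquad
\partial=\gamma H\lambda_j\cdot2(1-\gamma)\nu_1(\lambda_j+Rm_j).
$$

With $\omega=(1-\gamma)/(2\gamma)$, this gives

$$
\alpha_j=\min\Big\{1,\frac{\omega}{\lambda_j+Rm_j}\Big\}.
$$

For $j<k$, we have $\lambda_{j+1}>0$, so $\alpha_j<1$ and $R\alpha_jm_j=\omega-(\lambda_j-\lambda_{j+1})$. The quantity $D_j=Rm_j-(R+\omega)/2$ therefore satisfies

$$
D_0=-\omega/2,\qquad D_{j+1}=-D_j-(\lambda_j-\lambda_{j+1}).
$$

The decrements of $\lambda_j$ sum to at most $1$, so $|D_k|\le\omega/2+1$. Hence $Rm_k\ge R/2-1=2\omega$, and $\alpha_k\le1/2$.

Under both rules, we conclude that $\lambda_{k+1}\ge2^{-k-1}$. Lemma A.4 also gives

$$
\Delta^*:=\lambda_k-\lambda_{k+1}\ge\zeta\lambda_k^2\ge\zeta\,4^{-k}.
$$

**Step 2: $f[x^{k+1}]$ is feasible.** By Lemma A.2(2), the feasible functions for $f_{k+2}$ are the $f[x]$ for which $x$ satisfies (11) and

$$
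x^k\le x\le(1-\lambda_{k+1})\mathbf 1 .
$$

The point $x^{k+1}$ satisfies (11), since $y^{k+2}=F(y^{k+1})$ and $y^{k+1}\ge y^{k+3}=F(y^{k+2})$ by (10).

Put $U^*=y^k-y^{k+2}>0$ and $J^*=\|U^*\|_1$. By (9), $J^*\le2\|y^k\|_1\le\Delta^*/2$. From $x^k$ to $x^{k+1}$, one of $\xi,\xi'$ increases by $U^*/8$ and the other is unchanged. The variable $t$ increases by $\Delta^*$, and $b^+,b^-$ increase by $\Delta^*/2\pm J^*$ in some order. Every increment lies in $[0,\Delta^*]$. Since $x^k\le(1-\lambda_k)\mathbf 1$ by the Bellman inequality for $\mu_k$, both required bounds hold.

**Step 3: it is the unique maximizer.** Take any feasible $x$. Let $U\ge0$ be the decrease in the register that held $y^k$, and $V\ge0$ the decrease in the one that held $y^{k+1}$. Put $J=\|U\|_1-\|V\|_1$, so that $|\Delta Z|=|J|$. The register constraints in (11) read

$$
U-U^*\le F(y^{k+1})-F(y^{k+1}-V),\qquad V\le F(y^k)-F(y^k-U).
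$$

By (8),

$$
\|[U-U^*]_+\|_1\le\tfrac14\|V\|_1,\qquad\|V\|_1\le\tfrac14\|U\|_1 .
$$

The second inequality gives $J\ge0$. For $E=\|U-U^*\|_1+\|V\|_1$, the first gives

$$
E=J^*-J+2\|[U-U^*]_+\|_1\le J^*-J+E/2 .
$$

Thus $E\le2(J^*-J)\le2J^*$, and

$$
2(J^*)^2-2J^2=2(J^*-J)(J^*+J)\ge EJ^* .
$$

On the other hand, (13) gives $\mathcal N(U^*,0)\le J^*/4$ and $\mathcal N(U,V)\le\mathcal N(U^*,0)+E/4$. Therefore

$$
\mathcal N(U,V)^2-\mathcal N(U^*,0)^2\le\frac E4\Big(\frac{J^*}2+\frac E4\Big)\le\frac{EJ^*}4 .
$$

Finally, $0\le\Delta t\le\Delta^*$. The objective (12) at $x^{k+1}$ thus exceeds its value at $x$ by at least

$$
\tfrac32\big((\Delta^*)^2-(\Delta t)^2\big)+\tfrac34EJ^* .
$$

This is positive unless $x=x^{k+1}$. Hence $f_{k+2}=f[x^{k+1}]$. ∎

*Proof of Theorem 3.4.* If the machine never halts, Lemma A.5 shows that every $\mu_k$ quits at $u_0$. Lemma A.2(1) then gives $g_k\ge\Gamma$ for all $k$.

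Suppose it halts. At $x^{k_*}$, the register $Y$ holds $y^{k_*+1}$, whose first entry is negative. So $x_1^{k_*}>\sigma$. By Lemma A.2(5), $\bar\mu_k$ goes at both $u_0$ and $u_1$ for all $k\ge k_*$. For these $k$, Lemma A.4 and the update rule give

$$
\lambda_{k+1}\le\lambda_k-\zeta\lambda_k^2,\qquad\mu_k(\text{quit}\mid u_0)=\lambda_k/\lambda_{k_*}.
$$

Both quitting probabilities tend to zero, and hence $g_k\to0$.

It remains to identify $f_\infty$. Let $k\ge k_*$ and $f=f_{k+1}$. The action gap of $f$ at $u_1$ equals that of $Q_*$. Its gap at $u_0$ is positive and nondecreasing in $k$. At $u_2$, the function $Q_*$ has no gap. So there is a $\chi\in(0,1]$, independent of $k$, with $a_k(f)\ge\chi\,a_k(Q_*)\ge0$. Since $\bar\mu_k$ is optimal,

$$
T_{\mu_{k+1}}f-f\ge\gamma\alpha_k\,a_k(f),\qquad T_{\mu_{k+1}}Q_*-Q_*=-\gamma(1-\alpha_k)\,a_k(Q_*).
$$

As $T_{\mu_{k+1}}$ is affine, these relations show that $f+\frac12\chi\alpha_k(Q_*-f)$ is feasible in the next evaluation. Consequently,

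$$
\|f_{k+2}-f_{k+1}\|_2\ge\tfrac12\chi\alpha_k\|Q_*-f_\infty\|_2 .
$$

The left side is summable, because $(f_k)$ is monotone and bounded. Since $\lambda_k\to0$, either $\sum_k\alpha_k=\infty$ or $\alpha_k=1$ for some $k\ge k_*$. In the first case, the last display gives $f_\infty=Q_*$. In the second, $\mu_{k+1}$ is optimal and $f_{k+2}=Q_*$. ∎

*Proof of Corollary 3.5.* Theorem 3.4 reduces the halting problem to the question in statement 1.

For statement 2, note that $Q_*$ is computable and $f_k\le Q_{\mu_k}$. On our instances, $\nu^\top(Q_*-f_\infty)$ is therefore $0$ if the machine halts and at least $\Gamma$ otherwise. An approximation to within $\Gamma/3$ would distinguish the two cases.

For statement 3, the iterates with computable rational tie-breaking are rational and computable, since each evaluation can be solved by enumerating vertices. A bound of the first kind would let us approximate $\nu^\top f_\infty$, contradicting statement 2. A bound of the second kind would let us decide halting by computing $g_0,\dots,g_\varphi$. ∎
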